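# Analysis of the Growth and Generalization of Rule-Learning Networks with Frozen Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Constructive algorithms such as AA1 learn rules one at a time by adding nodes to a network. This paper asks how many nodes are needed when existing nodes are frozen and the network, evaluated in three-valued logic, must fulfill every rule received so far. Suppose that there are $n$ inputs and that some AND/OR network of $s$ nodes fulfills all the rules, where $n\le s\le n^{O(1)}$. We prove that, for every fixed $\varepsilon>0$ and large $n$, a teacher who sees the network can force any such learner to create $s^2n^{1-\varepsilon}$ nodes. For $s=n$ this is nearly the cube of $s$. The bound also holds for real-valued nodes evaluated by interval propagation. A known voting method, given unlimited time, nearly matches it with $O(s^2n\log s)$ nodes.

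Three gentler teachers are also analyzed. Up to logarithmic factors, the optimal expected number of AND/OR nodes is $s^2$ when the rules are fixed in advance, $sn$ when a large polynomial number of them are drawn independently, and $s$ when these draws specify every input. In the last two cases the learner also generalizes, with expected error $O((s\log s)/m)$ after $m$ draws.

## List of Symbols

| Symbol | Meaning |
|---|---|
| $n$ | number of inputs |
| $s$ | size of a network that fulfills the whole instance set |
| $m$ | number of randomly drawn instances |
| $\lambda$ | $\lceil\log_2 n\rceil$ |
| $'$ | negation |
| ? | unspecified value |

## 1. Introduction

Many connectionist learners build their own architecture. When the current network is inadequate, they add nodes and leave what was learned earlier in place. The tiling algorithm [18], cascade-correlation [8] and progressive networks [22] are examples, and the approach is still being studied for continual learning [15]. Its appeal is that old nodes retain old knowledge and can be reused to acquire new knowledge cheaply.

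Adaptive Algorithm 1 (AA1) applies this idea to general rules. Its instances may leave inputs unspecified, and its AND/OR nodes propagate a third value for them. Giraud-Carrier and Martinez [9] proved that AA1 fulfills every consistent instance set. They attributed its generalization to a preference for small networks, while noting that the network need not be a smallest one. This leaves a basic question. How close to the smallest network can any learner of this kind stay?

Growth is measured here by the number of nodes a learner creates. Suppose that $s$ nodes would suffice if the instance set were known beforehand, with $n\le s\le n^{O(1)}$. The main result is that a learner with frozen nodes can be forced to create $s^2n^{1-\varepsilon}$ of them, if it must fulfill all past rules and the teacher can see its network. No limit is placed on the learner's time or memory. Its nodes may compute arbitrary locally bounded real functions of two arguments, provided that rules are checked by propagating intervals, as in certified training [10].

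The closest earlier work concerns learning from counterexamples. The halving algorithm [16] needs $O(s\log s)$ hypotheses, and Bshouty et al. [6] showed that each can be a vote among $O(n)$ circuits. Multiplying these bounds gives our upper bound. Angluin [4] gave lower bounds for restricted hypotheses, and Hanneke, Livni and Moran [12] characterized which hypothesis classes suffice. However, lower bounds on the number and the size of hypotheses cannot be multiplied, because successive hypotheses may share nearly all their nodes. We show that, in the worst case, such sharing saves almost nothing. We know of no earlier bound of this kind. Known limits on interval propagation, such as [19], concern a single network.

The proof builds on the relation between three-valued and monotone circuits [13], on Razborov's approximation method [21], and on its extension to real-valued gates [11, 20]. Graphs of polynomials serve as hard inputs, as in [2, 3], and the teacher delays its choice of target, as in [4]. Two points are new. The approximation argument is made to count only newly created nodes, although they may read a much larger old network. It is also repeated nearly $s$ times against a single target of size $s$.

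Generalization is usually studied with randomly drawn instances, and there growth is much cheaper. We determine it up to logarithmic factors, both for general rules and for fully specified examples.

Section 2 defines the model. Section 3 proves the main result. Section 4 discusses retraining, complexity and open cases. Section 5 treats the other teachers and generalization. Section 6 is a summary.

## 2. Growing Networks

An *instance* is a vector in $\{0,1,?\}^n$ together with a polarity, positive or negative. It is *complete* if it contains no ?. For example, over inputs $A,B,C$, the rule $AC'\to Z$ is the positive instance $(1,?,0)$.

The *sources* of a network are the $n$ inputs and the constants 0 and 1. In an *AND/OR network*, each node is the AND or OR of two earlier nodes or sources, either of which may be inverted. The *top* is a chosen node or source, possibly inverted. Evaluation is as in AA1: in the order $0<\,?<1$, AND is the minimum and OR is the maximum, and inversion leaves ? unchanged. The network *fulfills* a positive instance if its top outputs 1, and a negative instance if it outputs 0. Thus the network $A$ fulfills the rule above, whereas $AB\vee AB'$ outputs ? and does not.

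In a *real network*, a node may apply any function $\varphi:\mathbb R^2\to\mathbb R$ that is bounded on bounded sets. Evaluation uses intervals:

- Constants and specified inputs are points, and an unspecified input is $[0,1]$.
- A node whose arguments have intervals $I_1,I_2$ receives the smallest closed interval containing $\varphi(I_1\times I_2)$.
- The top may be inverted by $z\mapsto1-z$. It fulfills a positive instance if its interval lies strictly above $1/2$, and a negative instance if it lies strictly below.

AND/OR networks are a special case. A threshold, sigmoid or ReLU network with $W$ weights, evaluated by interval propagation, is a real network with $O(W)$ nodes.

Let $H$ be the set of AND/OR networks with at most $s$ nodes. A set or sequence of instances is *$s$-realizable* if one member of $H$ fulfills all of them. Throughout, $a$ is a fixed positive integer,
$$n\le s\le n^a,$$
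and $n$ is sufficiently large. Implicit constants may depend on $a$ and on other fixed parameters. Counting descriptions gives $\ln|H|=O(s\log s)$.

A *grower* starts with no nodes and receives an $s$-realizable sequence. After each instance it may add nodes and choose a new top, and the result must fulfill all instances so far. It never changes the function or the arguments of an existing node. It knows $n$ and $s$, may use randomness, and has unlimited time and memory. Its *cost* is the number of nodes it creates. Deleting unused nodes does not lower the cost, so we assume that none are deleted.

The version of AA1 simulated in [9], which performs only complete discriminant deletion, is a grower.

## 3. Voting Is Nearly Optimal

This section shows that the optimal cost against a teacher who sees the network lies between $s^2n^{1-\varepsilon}$ and $O(s^2n\log s)$.

Let $w=\lambda^2$. Let $L$ and $M$ be the largest powers of two not exceeding $n/\lambda^7$ and $s/\lambda^7$, respectively. Then $w\le L\le M\le L^{a+1}$. Let $\mathbb F$ be the field with $L$ elements, and let $\Omega=\{1,\dots,w\}\times\mathbb F$. The sets $\{j\}\times\mathbb F$ are called *blocks*.

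We use one *data input* for each element of $\Omega$, and $\log_2M$ inputs that spell one of $M$ *tags*. All remaining inputs are always 0. For a tag $t$ and a set $X\subseteq\Omega$, define two instances, both with tag $t$ and with 1 on $X$:

- $P(t,X)$ is positive and leaves the other data inputs unspecified.
- $N(t,X)$ is negative and sets the other data inputs to 0.

When $t$ is understood, a network *accepts* $X$ if it fulfills $P(t,X)$.

Evaluate the polynomials of degree at most $a$ at $w$ fixed distinct points of $\mathbb F$. This gives $L^{a+1}$ words, any two of which agree in at most $a$ places. Let $\mathcal C$ consist of $M$ of these words and be a union of cosets of the constant words. A *shift* is a vector $c\in\mathbb F^w$. Its *terms* are the $M$ sets
$$\{(j,c_j+q_j):1\le j\le w\},\qquad q\in\mathcal C .$$
Two terms of one shift share at most $a$ elements, and each element of $\Omega$ lies in exactly $M/L$ terms of that shift.

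The teacher treats the tags one after another. For each tag it behaves as if the target tested the terms of nearly $n$ shifts, which forces nearly $sn$ new nodes. In the end only $w$ shifts per tag are needed to explain the instances, and all tags can share the circuitry that tests them.

Lemma 1 puts a network in monotone form. Lemma 2 attaches a few small sets to each node. Lemma 3 builds the target. Lemma 4 shows that fresh shifts avoid the sets attached to old nodes, and Lemma 5 then finds an unfulfilled instance. Theorem 1 is the lower bound and Theorem 2 is the upper bound.

**Lemma 1:**

Fix a tag $t$ and a real network. Give each source and node two functions of $X$, called its *gates*: the lower endpoint of its interval on $P(t,X)$, and minus the upper endpoint. Then:

1. A gate of a source is either constant or the indicator of $e\in X$ for some $e\in\Omega$.
2. A gate of a node equals $\Phi(g_1,\dots,g_4)$, where the $g_i$ are the gates of its two arguments, and $\Phi:[-\infty,\infty]^4\to[-\infty,\infty]$ is nondecreasing and determined by the node's function.
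3. There are a gate $g$ and a number $\theta$ such that the network accepts $X$ exactly when $g(X)>\theta$.
4. A network that accepts $X$ does not fulfill $N(t,X)$.

**Proof:**

The first statement is immediate. For the second, take
$$\Phi(\alpha_1,\beta_1,\alpha_2,\beta_2)=\inf\{\pm\varphi(z_1,z_2): z_i\in\mathbb R,\ \alpha_i\le z_i\le-\beta_i\},$$
with the sign that corresponds to the gate, and with $\inf\emptyset=+\infty$. Raising an argument shrinks the set, so $\Phi$ is nondecreasing.

For the third, use the top's first gate and $\theta=1/2$. If the top is inverted, use its second gate and $\theta=-1/2$. The fourth holds because specifying more inputs can only shrink every interval. ∎

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *core*. The parts outside the core are its *petals*. Erdős and Rado [7] proved that any family of more than $j!\,w^j$ sets of size $j$ contains a sunflower with $w+1$ members.

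**Lemma 2:**

Fix a constant integer $k\ge1$ and a tag. There is a number $D=\lambda^{O(1)}$ and a way to attach at most $D$ subsets of $\Omega$, called *error sets*, to each node of a real network, with these properties.

1. Each error set has more than $k$ and at most $4k$ elements.
2. The error sets of a node are unaffected by nodes added later and by the choice of top.
3. If a network with at most $s^2n$ nodes accepts a set containing no error set, then it accepts at least a fraction $2^{-k-1}$ of all subsets of $\Omega$.

**Proof:**

A *table* is a finite list of entries $(T,\alpha)$, with $T\subseteq\Omega$ and $\alpha\in[-\infty,\infty]$, at least one of which has $T=\emptyset$. Its value at $X$ is the largest $\alpha$ among entries with $T\subseteq X$.

Put $D_0=(4k+1)!\,w^{4k}$ and $D=2D_0$. We give each gate $g$ a table $\hat g$ with at most $D_0$ entries, all with $|T|\le k$. Gates of sources have exact tables of this kind. For $g=\Phi(g_1,\dots,g_4)$ we take three steps, breaking ties by a fixed rule.

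*Step 1.* For every choice of one entry $(T_i,\alpha_i)$ from each $\hat g_i$, form the entry
$$(T_1\cup\dots\cup T_4,\ \Phi(\alpha_1,\dots,\alpha_4)).$$
Since $\Phi$ is nondecreasing, this table computes $\Phi(\hat g_1,\dots,\hat g_4)$. It has at most $D_0^4$ entries, with sets of size at most $4k$.

*Step 2.* While the sets of some $w+1$ entries have equal size and form a sunflower, take the one of these entries with least $\alpha$ and replace its set by the core. Each replacement shortens a set, so there are at most $4kD_0^4$ replacements. Afterwards, keep only the largest $\alpha$ for each set. By the Erdős–Rado theorem, at most $\sum_{j\le4k}j!\,w^j\le D_0$ entries remain.

*Step 3.* Remove the entries with $|T|>k$, and make their sets error sets of the node.

The first two properties are clear. A replacement never lowers the value of a table. It can raise the value at $Y$ only if $Y$ contains the core but none of the other $w$ sets. In that case $Y$ contains none of $w$ disjoint petals, each of size at most $4k$. For a uniformly random $Y$ this has probability at most $(1-2^{-4k})^w=n^{-\omega(1)}$.

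Call $Y$ *clean* if no replacement at any gate changes the value at $Y$. There are at most $2s^2n\cdot4kD_0^4$ replacements in all, so a fraction $1-o(1)$ of the sets are clean. Induction over the gates gives
$$\hat g(Y)\le g(Y)\ \text{ if $Y$ is clean},\qquad \hat g(X)\ge g(X)\ \text{ if $X$ contains no error set}.$$

Take $g$ and $\theta$ from Lemma 1, and let $X$ be accepted and contain no error set. Then $\hat g(X)>\theta$, so $\hat g$ has an entry $(T,\alpha)$ with $|T|\le k$ and $\alpha>\theta$. Every clean superset of $T$ is accepted. These form a fraction at least $2^{-k}-o(1)$ of all sets. ∎

**Lemma 3:**

Assign $w$ shifts, not necessarily distinct, to each tag. Some member of $H$ fulfills $P(t,X)$ whenever $X$ contains a term of a shift assigned to $t$, and fulfills $N(t,X)$ whenever it contains none.

**Proof:**

A decoder with $O(M)$ nodes has one output for each tag. Any bit that depends only on the tag is an OR of decoder outputs, and costs $O(M)$ more nodes. The shifts of a tag occupy $w^2\log_2L\le\lambda^5$ bits, so $O(M\lambda^5)$ nodes produce them. These bits are never ?, because the tag is specified.

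A *translator* takes wires $(y_z)_{z\in\mathbb F}$ and the bits of an element $\gamma\in\mathbb F$, and outputs $(y_{z+\gamma})_{z\in\mathbb F}$. Addition in $\mathbb F$ is bitwise exclusive-or. A translator can therefore be built from $\log_2L$ layers of $L$ selectors $\kappa y\vee\kappa'\tilde y$, where $\kappa$ is a bit of $\gamma$. When $\kappa$ is specified, a selector passes the chosen value exactly, even if that value is ?.

For each of the $w$ shifts $c$, translate each block $j$ by $c_j$. This takes $O(L\lambda^5)$ nodes. Every term now occupies a fixed set of wires. Form the AND of each of the $wM$ terms, and the OR of the results, with $O(M\lambda^4)$ nodes. The network behaves as required and has $O(M\lambda^5)\le s$ nodes. ∎

From now on let $u=3a+4$. A network with at most $s^2n$ nodes has at most $s^2nD\le n^{2a+2}$ error sets.

**Lemma 4:**

Fix a constant $k$, a tag, and a real network with at most $s^2n$ nodes. Choose $J\le L$ shifts independently and uniformly. With probability $1-o(1)$:

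(i) none of their terms shares $u$ elements with an error set of the network;

(ii) no two of their $JM$ terms share $u$ elements.

**Proof:**

For fixed $q\in\mathcal C$, the term of a random shift has an independent uniform element in each block. It shares $u$ elements with a given error set with probability at most $2^{4k}L^{-u}$. Since $JM\le n^{a+1}$, condition (i) fails with probability at most $n^{3a+3}2^{4k}L^{-u}=o(1)$.

Terms of the same shift share at most $a<u$ elements. Two given terms of different shifts share $u$ elements with probability at most $w^uL^{-u}$. Hence (ii) fails with probability at most $n^{2a+2}w^uL^{-u}=o(1)$. ∎

For Lemma 5 and Theorem 1, fix $0<\varepsilon<1$ and set
$$h=\left\lceil\frac{2(2a+3)}{\varepsilon}\right\rceil,\qquad k=uh,\qquad J=\lceil L^{1-\varepsilon/2}\rceil,\qquad Q=\frac{JM}{2^{4k+2}D}.$$

**Lemma 5:**

Suppose that $J$ shifts satisfy (i) and (ii) for some tag and some real network. Add at most $Q$ new nodes, keeping the total at most $s^2n$, and choose any top. Then at least one of the following holds.

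1. The network fails to accept some $X$ that contains a term from each of at least $J/2$ shifts.
2. The network accepts some $Y$ that contains no term of any of the shifts.

**Proof:**

Call a term *spoiled* if it shares $u$ elements with an error set. By (i), old nodes spoil no term. An error set has at most $2^{4k}$ subsets of size $u$, and by (ii) each of these lies in at most one term. The new nodes therefore spoil at most $QD\,2^{4k}=JM/4$ terms.

It follows that at least $J/2$ shifts have at least $M/2$ unspoiled terms. From each such shift, independently choose a uniformly random unspoiled term. Let $X$ be the union of the chosen terms.

Consider an error set $E$ of any node, old or new. It has more than $uh$ elements, and each chosen term covers fewer than $u$ of them. Thus $E\subseteq X$ requires at least $h$ chosen terms to meet $E$. Each does so with probability at most
$$\frac{4k\cdot M/L}{M/2}=\frac{8k}{L}.$$
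By independence,
$$\Pr[E\subseteq X]\le(8kJ/L)^h=O(L^{-(2a+3)}).$$
There are at most $n^{2a+2}$ error sets, so some choice of $X$ contains none of them.

If this $X$ is not accepted, the first alternative holds. Otherwise, by Lemma 2, a fraction at least $2^{-k-1}$ of all sets is accepted. At most a fraction $JM2^{-w}=o(1)$ of all sets contain a term, so the second alternative holds. ∎

**Theorem 1:**

Fix $a$ and $0<\varepsilon<1$. Let $n$ be sufficiently large and $n\le s\le n^a$. A teacher who sees the current network can force every grower of real networks to have cost at least $s^2n^{1-\varepsilon}$, using an $s$-realizable sequence of $O(s^2n)$ instances.

**Proof:**

The teacher runs one stage for each tag. It stops altogether as soon as the cost exceeds $MQ$. Since $MQ\le s^2n$, the preceding lemmas apply until then.

At the start of the stage for tag $t$, the teacher uses Lemma 4 to choose $J$ shifts satisfying (i) and (ii) for the current network. As long as at most $Q$ nodes have been created in this stage, it presents the instance $P(t,X)$ or $N(t,Y)$ supplied by Lemma 5. The current network does not fulfill that instance. For $N(t,Y)$ this follows from the last statement of Lemma 1.

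We first bound the length of the sequence. The top in force when an instance arrives does not fulfill it, while every later top does. Since nodes are frozen, the tops in force at the arrivals are all different. At most $2(MQ+n+2)$ tops are available at any arrival. Hence every prefix has $O(s^2n)$ instances, which is fewer than $2^w$.

Next, every prefix is $s$-realizable, so the grower is obliged to respond to it. For each tag whose stage has begun, draw $w$ of its $J$ shifts at random with replacement. Give the other tags arbitrary shifts. A negative instance contains no term of any shift drawn for its tag. A positive instance contains such a term except with probability at most $2^{-w}$. There are fewer than $2^w$ instances, so some draw serves all of them, and Lemma 3 applies.

The teacher therefore halts, either because the cost exceeds $MQ$ or because each of the $M$ stages has cost more than $Q$. In both cases the cost exceeds
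$$MQ\ \ge\ s^2n^{1-\varepsilon/2}/\lambda^{O(1)}\ \ge\ s^2n^{1-\varepsilon}.\qquad∎$$

**Remark:**

The bound holds for every outcome of the grower's random choices. If the grower is deterministic, the teacher can simulate it and fix the whole sequence in advance.

The upper bound uses the voting method of [6, 16]. We check that it works in three-valued logic.

**Theorem 2:**

Some deterministic grower of AND/OR networks has cost $O(s^2n\log s)$ on every $s$-realizable sequence. It modifies its network $O(s\log s)$ times.

**Proof:**

Let $V$ be the set of members of $H$ that fulfill all instances so far. Call an instance *popular* if at least two thirds of $V$ fulfill it. Every past instance is popular.

Draw $36n+1$ members of $V$ independently and uniformly. By Hoeffding's inequality, a given popular instance is fulfilled by a majority of them, except with probability at most $e^{-2n}$. There are only $2\cdot3^n$ instances, so some committee has this property for every popular instance.

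Append the committee and take its majority. Let $T_{i,j}$ mean that at least $j$ of the votes $y_1,\dots,y_i$ are 1. The recurrence $T_{i,j}=T_{i-1,j}\vee T_{i-1,j-1}y_i$ computes the majority with $O(n^2)$ nodes and no inversions. This network is monotone in the order $0<\,?<1$. It therefore outputs $b\in\{0,1\}$ whenever most votes equal $b$, whatever the other votes are. Thus $O(sn)$ new nodes fulfill every popular instance.

Do this after the first instance, and again whenever an unfulfilled instance arrives. Such an instance was not popular at the preceding modification, so $|V|$ has since fallen by at least a third. As $V$ is never empty, there are $O(\ln|H|)=O(s\log s)$ modifications. ∎

## 4. Discussion

### Retraining

Practical learners often freeze most of a network and retrain the rest. Theorem 1 extends to them if the retrained part is not too large. Give the grower, free of charge, a scratch network of at most $sn^{1-\varepsilon}$ nodes. It may read the frozen nodes, contain the top, and be rebuilt after every instance. Frozen nodes may not read it.

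The scratch network has at most $Q/2$ nodes. Run the teacher of Theorem 1 with $Q/2$ in place of $Q$, count the scratch nodes as new nodes in Lemma 5, and stop after $2^w-1$ instances at the latest. The sequence is $s$-realizable as before. The grower must then either create more than $MQ/2\ge s^2n^{1-\varepsilon}$ frozen nodes, or fail on $2^w-1=n^{\Omega(\log n)}$ arriving instances. This happens even though the scratch network is large enough to hold the target.

### Complexity

The growers in this paper search through $H$ and take exponential time. A polynomial-time AND/OR grower with cost polynomial in $s$ would learn Boolean circuits from random examples [5]. Standard cryptographic assumptions rule this out [14]. Our lower bounds use no such assumption.

Execution can remain fast. If the target has depth at most $d$, restrict $H$ to that depth in Theorem 2. Compute the majority with a sorting network of size $O(n\log n)$ and depth $O(\log n)$ [1]. The top then always has depth $d+O(\log n)$, however many instances arrive.

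### Extensions

Theorem 1 uses positive instances with unspecified inputs, and it requires that they be fulfilled by node-by-node evaluation. It does not determine the cost when all instances are complete, or when a rule need only hold on each of its completions. Nor does it cover unrestricted rewiring of old nodes. These cases are left open.

## 5. Results for Other Teachers

The teacher of Section 3 reacts to the network. Here the sequence is either fixed in advance or drawn at random. The upper bounds adapt standard methods, namely random consistent hypotheses [17], the counting bound of [5], and AA1's own correction step [9]. Table 1 collects the results.

**Theorem 3:**

Some randomized grower of AND/OR networks has expected cost $O(s^2\log s)$ on every fixed $s$-realizable sequence. Every grower of real networks has expected cost at least $s^2/\lambda^{O(1)}$ on some such sequence.

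**Proof:**

For the upper bound, order $H$ at random. Always use the first member that fulfills the instances so far, and append a copy whenever this member changes. To analyze the cost, list $H$ by how long its members survive the sequence, longest first. The $i$th member of this list is used only if it precedes the first $i-1$ in the random order, which has probability $1/i$. Thus at most $1+\ln|H|$ copies are expected.

For the lower bound, apply Lemma 2 with $k=u$. For each tag $t$ in turn, choose one uniformly random shift. Present $P(t,X)$ for each of its terms $X$, and $N(t,Y)$ for each $Y$ containing none of them. By Lemma 3 the sequence is $s$-realizable.

Call a stage *good* if the network at its start has more than $s^2n$ nodes, or if the shift satisfies (i) for that network. The shift is independent of the past, so by Lemma 4 each stage is good with probability $1-o(1)$.

Suppose that the final cost is at most $s^2n$. At the end of a good stage, the network accepts every term and at most a fraction $M2^{-w}$ of all sets. By Lemma 2, every term contains an error set. This set has more than $u$ elements, so by (i) it belongs to a node created in that stage. It lies in only one term, since $u>a$. The stage therefore costs at least $M/D$.

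Hence the cost is at least $M/D$ times the number of good stages. This is also true when the cost exceeds $s^2n$. The expected cost is at least $(1-o(1))M^2/D$, and some fixed choice of shifts attains this. ∎

**Remark:**

The sequence can be made polynomially long. Consider the events that $Y$ contains a given set of at most $w$ elements, or contains none of $w$ given sets of at most $4k$ elements each. There are $2^{\lambda^{O(1)}}$ of them. By Hoeffding's inequality, some list of $s^9$ subsets of $\Omega$ gives each event a frequency within $s^{-4}$ of its probability. The proofs of Lemma 2 and Theorem 3 take unions of at most $s^3\lambda^{O(1)}$ such events, so $Y$ may be restricted to this list in both.

In the next two theorems, $m\ge2$ instances are drawn independently from an unknown distribution whose support is $s$-realizable. The grower knows $m$. The *error* of a network is the probability that it does not fulfill a further draw.

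**Theorem 4:**

Some grower of AND/OR networks has expected cost $O(sn\log s\log m)$ and expected final error $O((s\log s)/m)$. If all instances are complete, the same error bound is attainable with expected cost $O(s\log s\log m\log(mn))$.

**Proof:**

After $i=1,2,4,\dots$ draws, append a member $B$ of $H$ that fulfills them all, and use its top. The error of $B$ exceeds $\delta$ with probability at most $|H|e^{-\delta i}$. Its expected error is therefore at most $(1+\ln|H|)/i$.

Between these times, correct each unfulfilled instance as follows. Build the conjunction $A$ of its specified input values. Replace the top $G$ by $G\vee A$ if the instance is positive, and by $GA'$ if it is negative. This costs $O(n)$ nodes.

Two instances of opposite polarity in the support specify opposite values for some input. Otherwise the target would output both values on a common completion. Hence $A$ outputs 1 on the new instance and 0 on every instance of opposite polarity in the support. The correction thus fulfills the new instance and preserves every fulfilled instance of the support.

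A correction is consequently needed only where $B$ fails. At most $1+\ln|H|$ corrections are expected between consecutive doublings, which gives the cost bound. The last $B$ is chosen after more than $m/2$ draws, which gives the error bound.

For complete instances, first append $r=\lceil\log_2(m^3n)\rceil$ parities of independent uniformly random sets of inputs, using $O(nr)$ nodes. Let $A$ test only whether these parities have the values they take on the new instance. A correction now costs $O(r)$ nodes. If it would leave a past instance unfulfilled, use the original $A$ instead.

Among the $m$ draws and one test draw, two distinct vectors agree on all parities with probability at most $m^22^{-r}\le1/(mn)$. If this does not happen, the corrections act on these instances exactly as before. If it does, the corrections cost $O(m(n+r))$ in all. Both bounds follow. ∎

**Theorem 5:**

Let $m\ge s^8$. Every grower of AND/OR networks has expected cost at least $sn/\lambda^{O(1)}$ on some distribution with $s$-realizable support. It has expected cost at least $s/\lambda^{O(1)}$ on some such distribution of complete instances.

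**Proof:**

It suffices to consider the first $s^8$ draws. For the second claim, use the uniform distribution on tags, set all data inputs to 0, and label the tags arbitrarily. A decoder shows that the support is $s$-realizable, and every tag is drawn with probability $1-o(1)$. There are $2^M$ labelings, but only $2^{O(\lambda(q+1))}$ networks with at most $q\le s$ nodes. Some labeling therefore needs $\Omega(M/\lambda)$ nodes. We turn to the first claim.

*The target.* For $z\in\mathbb F^w$ let $Y(z)=\Omega\setminus\{(j,z_j):1\le j\le w\}$. Let $R=2^p$ be the largest power of two not exceeding $L/(2w)$. A *flat* is a list of the $R$ vectors
$$\beta_0+\sum_{i\in I}\beta_i,\qquad I\subseteq\{1,\dots,p\},$$
where $\beta_0,\dots,\beta_p$ are independent and uniform in $\mathbb F^w$. Its members are uniform and pairwise independent.

For each tag $t$, choose $w$ flats independently, and let $S_t$ be the intersection of $Y(z)$ over all $z$ in them. The set $S_t$ omits at most half of each block. Thus $S_t\subseteq Y(z)$ for at most a fraction $2^{-w}$ of all $z$.

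Store the vectors $\beta_i$ of each tag as in Lemma 3, using $O(M\lambda^6)$ nodes. For each flat and block, compute the indicator of the omitted elements as follows. Translate the indicator of $\{0\}$ by the relevant coordinate of $\beta_0$. Then, for $i=1,\dots,p$, take the OR of the current vector with its translate by that coordinate of $\beta_i$. All this takes $O(L\lambda^6)$ nodes. Finally output
$$\bigwedge_{e\in\Omega}\bigl(x_e\vee[e\notin S_t]\bigr),$$
where $x_e$ is the data input for $e$. This network is in $H$. It fulfills $P(t,S_t)$, and it fulfills $N(t,Y(z))$ whenever $S_t\not\subseteq Y(z)$.

*The distribution.* Choose $t$ uniformly. With probability $s^{-6}$ output $P(t,S_t)$. Otherwise output $N(t,Y(z))$, with $z$ uniform subject to $S_t\not\subseteq Y(z)$.

For the analysis, drop the condition on $z$, and halt the grower if the sequence ceases to be $s$-realizable. The two experiments can be coupled to agree with probability at least $1-s^82^{-w}$. In the modified experiment, everything before the first arrival of $P(t,S_t)$ is independent of the flats of $t$.

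In an AND/OR network, every gate is a monotone Boolean function of $X$, once 1 is added to the second gate of each source and node. Call a gate *weak* if it is 0 on $Y(z)$ for at least a fraction $2/R$ of all $z$. Each of the following has probability $1-o(1)$.

1. The first $s^5$ draws are negative and include at least $s^3$ with each tag, and every $P(t,S_t)$ arrives later. This follows from $M\le s$ and the Chernoff and union bounds.
2. For each tag, every AND/OR network with at most $s^2$ nodes that fulfills the tag's first $s^3$ negative draws accepts $Y(z)$ for at most half of all $z$. The probability of a violation is at most $M\,2^{O(s^2\log s)}2^{-s^3}$.
3. For each $t$, if the network has at most $s^2$ nodes when $P(t,S_t)$ first arrives, then all its weak gates are 0 on $S_t$. Indeed, by Chebyshev's inequality, a flat misses the zeros of a given weak gate with probability at most $1/2$. By monotonicity, the gate is 1 on $S_t$ with probability at most $2^{-w}$. Now sum over gates and tags.

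*The cost.* Assume these events. Assume also that the final cost is at most $s^2$, since otherwise we are done. Suppose that $q$ nodes are created in response to the first $P(t,S_t)$. Acceptance by the new network is a nondecreasing function of at most $4q+1$ old gates, counting those of sources.

The network accepts $S_t$. It therefore accepts $Y(z)$ unless one of these gates is 1 on $S_t$ and 0 on $Y(z)$. A gate that is 1 on $S_t$ is not weak, so acceptance fails for at most a fraction $2(4q+1)/R$ of all $z$. By the first two events, this fraction is at least $1/2$. Hence $q=\Omega(R)$.

Summing over tags gives cost $\Omega(MR)=sn/\lambda^{O(1)}$ with probability $1-o(1)$. Averaging over the flats fixes a distribution. ∎

**Table 1 - Optimal Cost of a Grower** ($n\le s\le n^{O(1)}$ and $s^8\le m\le s^{O(1)}$; costs in the last three rows are expectations)

| Teacher | Upper bound | Lower bound | Lower bound applies to |
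|---|---|---|---|
| Sees the network | $O(s^2n\log s)$ | $s^2n^{1-\varepsilon}$ | real networks |
| Fixes the sequence in advance | $O(s^2\log s)$ | $s^2/\lambda^{O(1)}$ | real networks |
| Draws $m$ general instances | $sn\,\lambda^{O(1)}$ | $sn/\lambda^{O(1)}$ | AND/OR networks |
| Draws $m$ complete instances | $s\,\lambda^{O(1)}$ | $s/\lambda^{O(1)}$ | AND/OR networks |

## 6. Summary

The convergence theorem for AA1 shows that adding nodes always suffices to fulfill a consistent set of rules. This paper determines nearly exactly how many must be added when old nodes are frozen and $s$ nodes would suffice in hindsight, for $n\le s\le n^{O(1)}$. Against a teacher who sees the network, the answer lies between $s^2n^{1-\varepsilon}$ and $O(s^2n\log s)$. In the worst case, neither reuse of old nodes nor real-valued nodes under interval propagation do much better than building a new vote after every mistake. For AND/OR networks, the expected cost falls to about $s^2$ for fixed sequences, $sn$ for random rules and $s$ for random complete examples. The last two costs are attained with expected error $O((s\log s)/m)$.

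## References

[1] M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.

[2] N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.

[3] A. E. Andreev. On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Mathematics Doklady* 31, 1985.

[4] D. Angluin. Negative results for equivalence queries. *Machine Learning* 5, 1990.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

[6] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences* 52, 1996.

[7] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35, 1960.

[8] S. Fahlman and C. Lebiere. The cascade-correlation learning architecture. *Advances in Neural Information Processing Systems* 2, 1990.

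[9] C. Giraud-Carrier and T. Martinez. Analysis of the convergence and generalization of AA1. Brigham Young University, 1993.

[10] S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.

[11] A. Haken and S. Cook. An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences* 58, 1999.

[12] S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

[13] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov and K. Sreenivasaiah. On the complexity of hazard-free circuits. *Journal of the ACM* 66, 2019.

[14] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM* 41, 1994.

[15] J. M. Kong and R. Sutton. Plasticity of growing and elastic neural networks in online continual learning. arXiv:2608.01475, 2026.

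[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[17] W. Maass. On-line learning with an oblivious environment and the power of randomization. *COLT*, 1991.

[18] M. Mézard and J.-P. Nadal. Learning in feedforward layered networks: the tiling algorithm. *Journal of Physics A* 22, 1989.

[19] M. Mirman, M. Baader and M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.

[20] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62, 1997.

[21] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady* 31, 1985.

[22] A. Rusu et al. Progressive neural networks. arXiv:1606.04671, 2016.
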